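# Heterogeneous Multi-Agent Contextual Bandits: Every Coalition Pays Only for Its Own Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling data speeds up linear contextual bandits, but it also passes one agent's model error to all the others. For $N$ agents with different arm catalogs, Anonymous (2026) states a joint regret bound of order $\sqrt{dNT\log K}+\varepsilon\sqrt d\,NT$, where $\varepsilon$ is a global misspecification level. We strengthen this to a bound for all coalitions at once. Our algorithm, APE, does not know the agents' levels $\varepsilon_n$. With high probability, every set $S$ of agents has regret

$$\tilde O\Big(\sqrt{\kappa\,dNT\log K}+\sqrt d\,T\sum_{n\in S}\varepsilon_n+d|S|\Big),\qquad \kappa=\min\{|S|,\,N-|S|+1\},$$

whatever the mean rewards of the agents outside $S$. For the whole system, $\kappa=1$ and the misspecification term improves by a factor of up to $N$. Every well-specified agent also keeps regret of order $\sqrt T$, even if all its partners are misspecified. More generally, $S$ may consist of $\kappa$ intervals of agents, each with its own parameter. In that form, the first two terms are optimal up to logarithmic factors, and the third is dominated by the first when $T\ge dN$.

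## 1 Introduction

Consider regional platforms that recommend products from different catalogs and train a common linear reward model. If the model is correct, sharing observations reduces their joint regret from order $N\sqrt{dT}$ to order $\sqrt{dNT}$. In practice the model fits some regions better than others, and the platforms do not know which.

Anonymous (2026) formalizes this problem and proposes HM-UCB, whose guarantee depends on one global misspecification level. Such a guarantee has two limitations. First, it charges that level to all $NT$ pulls, even when a single platform causes it. Second, it gives no separate protection to platforms on which the model is accurate. One badly modeled partner makes their bound linear in $T$.

We remove both limitations with one algorithm, while keeping the $\sqrt{dNT}$ rate of full collaboration.

### 1.1 Contribution

- **Coalition Guarantee.** We bound the regret of every set of agents using only the misspecification inside that set (Theorem 1). The algorithm is not told which sets are of interest.
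- **Additive Misspecification Cost.** The joint regret is $\tilde O(\sqrt{dNT\log K}+\sqrt d\,T\sum_n\varepsilon_n+dN)$. The published bounds we know of for changing arm sets use the maximum or the root mean square of the errors, or multiply their sum by at least $d$. The improvement comes from a linear forecaster that splits each feature vector across scales.
- **Optimality.** The misspecification term is tight for every profile $(\varepsilon_1,\dots,\varepsilon_N)$. The statistical term is tight for every number of intervals, and its factor $N$ cannot be replaced by $|S|$ (Theorem 2).

### 1.2 Related Work

**Linear Contextual Bandits.** Stage-wise elimination with separate samples for each stage gives $\tilde O(\sqrt{dT\log K})$ regret (Auer, 2002; Chu et al., 2011), and we use this structure. The features must be fixed in advance, since the rate is unattainable for adaptive arm sets (Jin, 2026). Chan et al. (2021) study the additive cost of simultaneous pulls. Our sampling rule builds on optimal design (Kiefer & Wolfowitz, 1960) and its regularized, importance-weighted form (Camilleri et al., 2021).

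**Misspecified Linear Bandits.** Lattimore et al. (2020) show that model error can be amplified by $\sqrt d$. Takemura et al. (2021) attain this factor for an unknown maximum error. Foster et al. (2020) attain it for the root-mean-square error, with leading term $d\sqrt T$. For a total corruption $C$, He et al. (2022) obtain $d\sqrt T+dC$, and Fan et al. (2023) obtain $\sqrt{dT}+dC$ in a federated finite-arm model. Liu et al. (2024) obtain $\sqrt d$ times the sum of the per-round maximum errors, for a fixed arm set. Subsampling as a defense against corruption goes back to Lykouris et al. (2018).

**Multi-Agent Bandits.** Do et al. (2023) allow agent-specific parameters with a known dissimilarity. Mitra et al. (2022) tolerate a minority of adversarial agents when arm sets are common. Blum & Lykouris (2020) study regret on overlapping subgroups through sleeping experts. Two of our tools adapt ideas developed for intervals of time to intervals of agents: dyadic covers (Daniely et al., 2015) and randomized multi-scale tests (Auer et al., 2019; Wei & Luo, 2021). Our trade-off lower bound is in the spirit of Lattimore (2015).

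## 2 Problem Formulation

There are $N$ agents, $T$ rounds and $K\ge2$ arms. Agent $n$ has a catalog $K_n\subseteq[K]$. In round $t$ it sees features $x_t(i)\in\mathbb R^d$ for $i\in K_n$, pulls an arm $i_{t,n}\in K_n$, and receives $\mu_{t,n}(i_{t,n})$ plus noise. Agents act simultaneously and share their histories between rounds.

Features and means are arbitrary but fixed in advance, with $\|x_t(i)\|_2\le1$ and $|\mu_{t,n}(i)|\le1$. The noise is centered, 1-sub-Gaussian and independent across pairs $(t,n)$. The regret of a coalition $S\subseteq[N]$ is

$$R_S=\sum_{n\in S}\sum_{t=1}^T\Big(\max_{i\in K_n}\mu_{t,n}(i)-\mu_{t,n}(i_{t,n})\Big).$$

**Definition 1 (Misspecification of a coalition).**

$$\mathcal E(S)=\min_{\|\theta\|_2\le1}\ \sum_{n\in S}\sum_{t=1}^T\max_{i\in K_n}\big|\mu_{t,n}(i)-\theta^\top x_t(i)\big|.$$

The function $\mathcal E$ is nonnegative and superadditive on disjoint sets. If one parameter fits each agent $n$ to within $\varepsilon_n$, as in Anonymous (2026), then $\mathcal E(S)\le T\sum_{n\in S}\varepsilon_n$.

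Our conventions differ from that paper in two ways. First, we state explicitly that the instance is fixed in advance and the noise is independent. Its Lemma 7 also treats the design as fixed. Second, we normalize the noise level $R$ and the norm bounds $L,M$. For general values, rescaling multiplies the first and third terms of our bound by $\max\{R,LM,\sup|\mu|\}$. Thus our leading term does not shrink as $R\to0$.

Throughout, $\delta\in(0,1)$ is the failure probability, $\|u\|_A^2=u^\top Au$, and

$$\Gamma=\lceil\log_2(8NT/\delta)\rceil,\qquad \iota=\log K+4\Gamma,\qquad \lambda_j=2^{-j}.$$

The notation $\tilde O$ hides powers of $\Gamma$.

## 3 Algorithm

**Audited Pooling with Elimination** (APE) has two components. A forecaster limits the total influence of each model error. An auditing rule decides which agents should pool their data.

**The forecaster.** A *query* $a=(t,n,A)$ asks for the means of the arms in a nonempty set $A\subseteq K_n$ in round $t$. Each agent makes at most one query per round. The forecaster keeps one estimator for each scale $j$. At scale $j$, a query can add at most a fraction $\lambda_j$ to the information already held in any direction.

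---

**Algorithm 1: Forecaster for a group $G$ with sampling rate $p\in(0,1]$**

Initialize $W_j=\iota I$ and $g_j=0$ for $j=0,\dots,\Gamma$. For each query $a=(t,n,A)$ with $n\in G$:

1. **Design.** For a distribution $\pi$ on $A$, let $\Sigma(\pi)=p\sum_i\pi(i)x_t(i)x_t(i)^\top$. Breaking ties by a fixed rule, choose $\pi_a$ to maximize the concave function
$$\sum_{j=0}^\Gamma\lambda_j\log\det\big(\Sigma(\pi)+\lambda_jW_j\big).$$
Set $\Sigma_a=\Sigma(\pi_a)$, $\ P_{a,j}=\lambda_jW_j(\Sigma_a+\lambda_jW_j)^{-1}$ and $M_{a,j}=P_{a,j}\Sigma_a$.

2. **Forecast.** For $i\in A$ and $x=x_t(i)$, put $y_0=x-P_{a,1}x$ and $y_j=(P_{a,j}-P_{a,j+1})x$ for $1\le j<\Gamma$. Output
$$f_a(i)=\sum_{j=0}^{\Gamma-1}y_j^\top W_j^{-1}g_j.$$

3. **Sample.** Independently with probability $p$, receive an arm $i\sim\pi_a$ and its reward $r$.

At the end of the round, for every $j$, add $M_{a,j}$ to $W_j$ for each query, sampled or not. Add $rP_{a,j}x_t(i)$ to $g_j$ for each sample.

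---

**Pools and audits.** Form a binary tree with root $[N]$ by repeatedly halving intervals as evenly as possible. Its nodes are intervals of agents, and their depths lie in $\{0,\dots,\Gamma-1\}$. For each stage $s=1,\dots,\Gamma$ and node $G$, set

$$\tau_s=2^{-s},\qquad Q_s=500\,\Gamma^5\iota d/\tau_s^2,\qquad \beta_G=\sqrt{Q_s|G|T},$$

suppressing $s$ in $\beta_G$. Each stage maintains its own partition of the agents into nodes, called *pools*.

---

**Algorithm 2: APE**

Initially, each stage opens the single pool $[N]$.

**Opening a pool $H$ at stage $s$.** For every node $G\subseteq H$, draw a fresh uniform $u_G\in(0,1]$ and set
$$b_G=\max\{\beta_G,\ u_G\beta_H\}.$$
Start a fresh forecaster $f^G$ for $G$ with rate $\min\{1,Q_s/b_G\}/\Gamma$. Call $f^H$ the *main forecaster* and the others *auditors*. Note that $b_H=\beta_H$.

**Agent $n$ in round $t$.** Set $A=K_n$. For $s=1,\dots,\Gamma$:

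1. Let $H$ be the stage-$s$ pool containing $n$. Send the query $(t,n,A)$ to each of its forecasters $f^G$ with $n\in G$.
2. Draw a depth uniformly from $\{0,\dots,\Gamma-1\}$. If a node $G$ at that depth satisfies $n\in G\subseteq H$, then with probability $\min\{1,Q_s/b_G\}$ *explore*: pull an arm from the design of $f^G$, give the sample to $f^G$ only, and stop.
3. If the agent did not explore, remove from $A$ every arm whose main forecast is more than $6\tau_s$ below the largest.

If the agent passes all stages, it pulls any remaining arm and discards the reward.

**End of a round.** Update all forecasters. In each pool $H$ at stage $s$, let $D_G$ count the queries so far on which $f^G$ and $f^H$ differ by more than $2\tau_s$ on some arm. Close $H$ and open its two children if either

- at least $8\Gamma$ auditors have $D_G\ge2b_G$, or
- some auditor has $D_G\ge4\beta_H$.

---

The random values $u_G$ let a few auditors sample heavily while most sample rarely. If the main forecaster harms many subgroups, one of the heavily sampled ones is likely to be among them.

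## 4 Theoretical Findings

This section states the upper and lower bounds. Complete proofs are in Appendix B.

### 4.1 Upper bound

**Theorem 1 (Regret upper bound of APE).** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, the following holds simultaneously for all $\kappa\ge1$ and all disjoint intervals $I_1,\dots,I_\kappa\subseteq[N]$. Their union $S$ satisfies*

$$R_S\le C\,\Gamma^6\Big(\sqrt{\kappa\,dNT\log K}+\sqrt d\sum_{l=1}^\kappa\mathcal E(I_l)+d|S|\Big).$$

Every nonempty $S$ is a union of at most $\min\{|S|,N-|S|+1\}$ disjoint intervals, and $\sum_l\mathcal E(I_l)\le\mathcal E(S)$. This gives the bound in the abstract. In particular, on the same event,

$$R_{[N]}=\tilde O\Big(\sqrt{dNT\log K}+\sqrt d\,T\sum_n\varepsilon_n+dN\Big),\tag{1}$$

$$R_{\{n\}}=\tilde O\Big(\sqrt{dNT\log K}+\sqrt d\,T\varepsilon_n+d\Big)\quad\text{for every }n.\tag{2}$$

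**Table 1.** Joint regret bounds, omitting logarithms and terms independent of $T$. Single-agent results are evaluated on $NT$ sequential pulls.

| Method | Statistical term | Misspecification term | Coalition bound free of outside errors |
|---|---|---|---|
| Takemura et al. (2021) | $\sqrt{dNT}$ | $\sqrt d\,NT\max_n\varepsilon_n$ | No |
| Foster et al. (2020) | $d\sqrt{NT}$ | $\sqrt d\,T\sqrt{N\sum_n\varepsilon_n^2}$ | No |
| Fan et al. (2023) | $\sqrt{dNT}$ | $d\,T\sum_n\varepsilon_n$ | No |
| HM-UCB, as stated | $\sqrt{dNT}$ | $\sqrt d\,NT\varepsilon$ | No |
| **APE** | $\sqrt{dNT}$ | $\sqrt d\,T\sum_n\varepsilon_n$ | Yes |

HM-UCB uses the level $\varepsilon=\sum_n(|K_n|/K)\varepsilon_n$. Its proof also uses $\varepsilon_n\le\varepsilon$ for all $n$ (Lemmas 9 and 10 there). Some such condition is needed, since adding unused arms to $[K]$ drives $\varepsilon$ to zero without changing the problem. Under this condition $\sum_n\varepsilon_n\le N\varepsilon$, so the misspecification term in (1) is never larger, up to logarithms. If every catalog contains a constant fraction of the arms, then $\sum_n\varepsilon_n=O(\varepsilon)$ and the gain is a factor of order $N$.

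The additive term stated for HM-UCB has no factor $N$, but such a factor is unavoidable. With features $\pm e_1$ and a random parameter $\pm e_1$, the first round alone has expected joint regret $N$.

### 4.2 Lower bound

**Theorem 2 (Regret lower bounds).**

*(a) Fix $\varepsilon_1,\dots,\varepsilon_N\ge0$ and let $K=2N^2T$. For every algorithm there is an instance in which one parameter fits each agent $n$ to within $\varepsilon_n$, and*

$$\mathbb E R_{\{n\}}\ge\frac T2\min\Big\{1,\ \varepsilon_n\sqrt{\frac d{4\log(2NT)}}\Big\}\quad\text{for every }n.$$

*(b) Let $K=d\ge3$, $1\le\kappa\le N$ and $U>0$. Suppose an algorithm guarantees $\mathbb ER_S\le U$ whenever $S$ is a union of at most $\kappa$ intervals and $\mathcal E(S)=0$. Then there are an instance and a set $S'$ of at most $\kappa$ agents, each with $\mathcal E(\{n\})=0$, such that*

$$\mathbb ER_{S'}\ge2^{-10}\kappa T\min\{1,\ dN/U\}.$$

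*For $\kappa=1$, the hypothesis is needed only for $S=[N]$.*

### 4.3 On the Near-optimality of APE

Part (a) matches the misspecification term agent by agent, up to logarithms and the trivial bound $2T$. Part (b) gives the statistical term.

**Corollary 1 (Tightness).** *Let $K=d\ge3$, $T\ge dN$ and $\kappa\le N$. If an algorithm guarantees $\mathbb ER_S\le U$ for every union of at most $\kappa$ intervals $I_l$ with all $\mathcal E(I_l)=0$, then $U\ge2^{-10}\sqrt{\kappa dNT}$.*

*Proof.* The guarantee applies to $S'$ in Theorem 2(b), so $U\ge2^{-10}\min\{\kappa T,\kappa dNT/U\}$. Also $\kappa T\ge\sqrt{\kappa dNT}$. ∎

The case $\kappa=1$ of Theorem 2(b) explains the factor $N$ in (2). Suppose $T\ge dN$ and an algorithm has joint regret $\tilde O(\sqrt{dNT})$ on well-specified instances. Then on some other instance, a single agent with exactly linear rewards suffers $\tilde\Omega(\sqrt{dNT})$.

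## 5 Case Study

We apply Theorem 1 to two situations. Assume $T\ge dN$, and suppress $\log K$.

### 5.1 A Few Misspecified Agents

Suppose $\varepsilon_1=\sqrt{N/T}$ and all other levels are zero. A bound using the maximum level gives $N^{3/2}\sqrt{dT}$, and one using the root mean square gives $N\sqrt{dT}$. Equation (1) gives $\tilde O(\sqrt{dNT})$.

Now let $k$ unknown agents have arbitrary means, with the rest well specified. The well-specified agents have total regret $\tilde O(\sqrt{(k+1)dNT})$. This holds for every $k<N$, including when they are a minority.

### 5.2 Agent-Specific Parameters

Suppose agent $n$ has exactly linear rewards with parameter $\theta_n$ in the unit ball, and $\|\theta_n-\theta_{n'}\|_2\le\zeta$ for all $n,n'$. This is the model of Do et al. (2023). Applying Theorem 1 with one interval and with $N$ singletons gives

$$R_{[N]}=\tilde O\Big(\min\big\{\sqrt{dNT}+\zeta\sqrt d\,NT,\ N\sqrt{dT}\big\}\Big).$$

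APE therefore attains the better of the pooled and independent rates without knowing $\zeta$.

## 6 Conclusion and Future Work

One algorithm attains the optimal collaborative rate and charges each coalition only for the sum of its own model errors. The results are theoretical, and we have not optimized the logarithmic factors.

We leave open the best dependence on $d$ in the additive term and a version that improves with low noise. Also, Theorem 2(b) gives different parameters to different intervals. It therefore does not settle the best dependence on $k$ in Section 5.1, where Mitra et al. (2022) obtain a smaller bound for common arm sets and a well-specified majority.

## A Useful Facts

**Lemma 1 (Chernoff bounds).** *Let $X$ be a sum of independent $[0,1]$-valued variables. If $\mathbb EX\le\nu$, then $\mathbb P(X\ge2\nu+z)\le e^{-z}$. If $\mathbb EX\ge\nu$, then $\mathbb P(X\le\nu/2)\le e^{-\nu/8}$.*

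The matrices $M_{a,j}$ are parallel sums in the sense of Anderson & Duffin (1969).

**Lemma 2 (Parallel sum).** *Let $\Sigma\succeq0$, $V\succ0$, $P=V(\Sigma+V)^{-1}$ and $M=P\Sigma$. Then $M$ is symmetric and*

$$\|u\|_M^2=\min_{u_1+u_2=u}\big(\|u_1\|_\Sigma^2+\|u_2\|_V^2\big).\tag{3}$$

*Moreover, $0\preceq M\preceq\Sigma$, $M\preceq V$, and $M$ is monotone in $V$. Finally, $\|P^\top u\|_\Sigma\le\|u\|_M$ and $\|Px\|_{V^{-1}}\le\|x\|_{V^{-1}}$.*

*Proof.* We have $M=V-V(\Sigma+V)^{-1}V$. The minimum in (3) is attained at $u_1=P^\top u$ and equals $u^\top Mu$. This gives every claim except the last. For the last, $V^{-1/2}PV^{1/2}=V^{1/2}(\Sigma+V)^{-1}V^{1/2}$ is symmetric with eigenvalues in $(0,1]$. ∎

## B Detailed Proofs

### B.1 The forecaster

A forecaster makes a *$\tau$-mistake* on $a=(t,n,A)$ if $\max_{i\in A}|f_a(i)-\mu_{t,n}(i)|>\tau$.

**Lemma 3 (Mistake bound).** *Run Algorithm 1 on a fixed sequence of queries from $G$. With probability at least $1-e^{-2\Gamma}$, its number of $\tau$-mistakes is at most*

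$$\frac{500\,\Gamma^4\iota d}{p\tau^2}+\frac{14\,\Gamma^2\sqrt d\,\mathcal E(G)}\tau+\Gamma^2d|G|.$$

*Proof.* Write $W_{t,j}$ and $g_{t,j}$ for the state at the start of round $t$. All designs and matrices are deterministic, because their updates do not use the samples. Lemma 2 and induction on $t$ give

$$\iota I\preceq W_{t,\Gamma}\preceq\dots\preceq W_{t,0}\preceq(\iota+NT)I,\qquad W_{t,\Gamma}\preceq(1+N\lambda_\Gamma)^T\iota I\preceq4\iota I.\tag{4}$$

**Step 1: widths.** For a query $a$ in round $t$, define

$$\ell_a=\sum_{j=0}^\Gamma\operatorname{tr}(W_{t,j}^{-1}M_{a,j}),\qquad w_a=\sqrt{\ell_a/p}.$$

At $\pi_a$, the partial derivative of the design objective for an arm with feature $x$ is $p\sum_j\lambda_jx^\top(\Sigma_a+\lambda_jW_{t,j})^{-1}x$. By optimality it is at most the $\pi_a$-average of these derivatives, which is $\ell_a$. So every queried feature satisfies

$$x^\top(\Sigma_a+\lambda_jW_{t,j})^{-1}x\le w_a^2/\lambda_j\quad\text{for all }j.\tag{5}$$

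Let $L_t$ be the sum of $\ell_a$ over the queries of round $t$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, the potential $\sum_j\log_2\det W_{t,j}$ increases in that round by at least $\log_2(1+L_t)\ge\min\{1,L_t\}$. By (4), its total increase is at most $(\Gamma+1)d\log_2(1+NT)\le\Gamma^2d$.

Call a round and its queries *light* if $L_t\le1$. At most $\Gamma^2d|G|$ queries are not light, and

$$\sum_{a\text{ light}}w_a^2\le\Gamma^2d/p.\tag{6}$$

**Step 2: each piece is small in two norms.** This step follows the telescoping argument that relates the $K$- and $J$-methods of real interpolation (Bergh & Löfström, 1976). Fix a query and one of its features $x$, and drop the indices $a,t$.

Let $z=(\Sigma+\lambda_jW_j)^{-1}x$. Then $(I-P_j)x=\Sigma z$ and $P_jx=\lambda_jW_jz$. By (5), $\|z\|_\Sigma^2+\lambda_j\|z\|_{W_j}^2\le w^2/\lambda_j$. Hence, for all $u$,

$$|u^\top(I-P_j)x|\le w\lambda_j^{-1/2}\|u\|_\Sigma,\qquad |u^\top P_jx|\le w\|u\|_{W_j}.\tag{7}$$

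For $1\le j<\Gamma$, write $y_j$ both as $(I-P_{j+1})x-(I-P_j)x$ and as $P_jx-P_{j+1}x$. Since $W_{j+1}\preceq W_j$,

$$|u^\top y_j|\le3w\lambda_j^{-1/2}\|u\|_\Sigma,\qquad |u^\top y_j|\le2w\|u\|_{W_j}.\tag{8}$$

Both bounds also hold for $y_0=(I-P_1)x$, by (7) and $\Sigma\preceq I\preceq W_0$. Now split $u=u_1+u_2$ optimally in (3) with $V=\lambda_jW_j$. Apply the first bound in (8) to $u_1$ and the second to $u_2$. Cauchy–Schwarz gives

$$|u^\top y_j|\le4w\lambda_j^{-1/2}\|u\|_{M_j}.\tag{9}$$

**Step 3: noise.** Let $\theta$ attain $\mathcal E(G)$. For $a=(t,n,A)$, put

$$e_a(i)=\mu_{t,n}(i)-\theta^\top x_t(i),\qquad \epsilon_a=\max_{i\in A}|e_a(i)|,\qquad h_{a,j}=p\sum_{i\in A}\pi_a(i)e_a(i)P_{a,j}x_t(i).$$

Then $\sum_a\epsilon_a\le\mathcal E(G)$. The expected contribution of $a$ to $g_j$ is $M_{a,j}\theta+h_{a,j}$. Writing $a'<t$ for queries from rounds before $t$, we obtain

$$g_{t,j}-W_{t,j}\theta=-\iota\theta+(g_{t,j}-\mathbb Eg_{t,j})+\sum_{a'<t}h_{a',j}.\tag{10}$$

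Fix a query $a$ in round $t$, one of its arms, and $j<\Gamma$. Let $v=W_{t,j}^{-1}y_j$. By (8), $\|v\|_{W_{t,j}}\le2w_a$, and so $|\iota v^\top\theta|\le2w_a\sqrt\iota$.

Next, $v^\top g_{t,j}=\sum_{a'<t}\xi_{a'}r_{a'}$ is a sum of independent terms. Here $\xi_{a'}=v^\top P_{a',j}x'$ if $a'$ is sampled with feature $x'$, and $\xi_{a'}=0$ otherwise. The last two claims of Lemma 2, with the fact that $W_{t,j}$ increases in $t$, give

$$|\xi_{a'}|\le\frac{2w_a}{\sqrt\iota},\qquad \sum_{a'<t}\mathbb E\xi_{a'}^2\le\sum_{a'<t}\|v\|_{M_{a',j}}^2\le4w_a^2.$$

A reward $r$ with mean $\mu\in[-1,1]$ satisfies $\mathbb Ee^{\alpha r}\le e^{\alpha\mu+\alpha^2/2}\le1+\alpha\mu+3\alpha^2$ for $|\alpha|\le1$. Suppose $w_a>0$, and apply this given the sampled arm with $\alpha=\gamma\xi_{a'}$, where $\gamma=\pm\sqrt\iota/(2w_a)$. We get

$$\log\mathbb E\exp\big(\gamma v^\top(g_{t,j}-\mathbb Eg_{t,j})\big)\le3\gamma^2\cdot4w_a^2=3\iota.$$

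Thus $|v^\top(g_{t,j}-\mathbb Eg_{t,j})|\le8w_a\sqrt\iota$ except with probability $2e^{-\iota}$. If $w_a=0$, then $v=0$ and this is trivial. A union bound over queries, arms and scales costs at most $2NTK\Gamma e^{-\iota}\le e^{-2\Gamma}$.

We have $x=\sum_{j<\Gamma}y_j+P_{a,\Gamma}x$, and $|\theta^\top P_{a,\Gamma}x|\le2w_a\sqrt\iota$ by (4) and (7). Combining these bounds with (10), on the event above every query satisfies

$$\max_{i\in A}|f_a(i)-\mu_{t,n}(i)|\le11\Gamma w_a\sqrt\iota+B_a,\tag{11}$$

where, by (9), we may take

$$B_a=\epsilon_a+\sum_{j<\Gamma}\sum_{a'<t}4w_a\lambda_j^{-1/2}\big\|W_{t,j}^{-1}h_{a',j}\big\|_{M_{a,j}}.$$

**Step 4: the total influence of one error.** Fix $j$ and a query $a'$ in round $t'$, and write $h=h_{a',j}$. For all $u$, Cauchy–Schwarz and Lemma 2 give

$$|u^\top h|\le\epsilon_{a'}\sqrt p\,\|P_{a',j}^\top u\|_{\Sigma_{a'}}\le\epsilon_{a'}\sqrt{p\lambda_j}\,\|u\|_{W_{t',j}}.$$

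So $h^\top W_{t',j}^{-1}h\le p\lambda_j\epsilon_{a'}^2$.

In a light round, the increment $X=W_{t+1,j}-W_{t,j}$ has $\operatorname{tr}(W_{t,j}^{-1}X)\le1$, hence $X\preceq W_{t,j}$. It follows that

$$W_{t,j}^{-1}XW_{t,j}^{-1}\preceq2\big(W_{t,j}^{-1}-W_{t+1,j}^{-1}\big).$$

The right side is positive semidefinite in every round, so telescoping yields

$$\sum_{\substack{t>t'\\ t\text{ light}}}\ \sum_{a\text{ in round }t}\big\|W_{t,j}^{-1}h\big\|_{M_{a,j}}^2\le2p\lambda_j\epsilon_{a'}^2.$$

By Cauchy–Schwarz and (6), the pair $(a',j)$ contributes at most

$$4\lambda_j^{-1/2}\sqrt{\Gamma^2d/p}\,\sqrt{2p\lambda_j}\;\epsilon_{a'}=4\Gamma\sqrt{2d}\;\epsilon_{a'}$$

to $\sum_{a\text{ light}}B_a$. Both the scale and the sampling rate cancel. Summing over $(a',j)$ and adding the terms $\epsilon_a$,

$$\sum_{a\text{ light}}B_a\le7\Gamma^2\sqrt d\,\mathcal E(G).\tag{12}$$

**Step 5: counting.** By (11), a mistake requires $11\Gamma w_a\sqrt\iota>\tau/2$ or $B_a>\tau/2$. Among light queries, (6) bounds the first kind by $484\Gamma^4\iota d/(p\tau^2)$, and (12) bounds the second by $14\Gamma^2\sqrt d\,\mathcal E(G)/\tau$. At most $\Gamma^2d|G|$ other queries remain. ∎

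### B.2 A single pool

**Independence.** Give each stage its own independent copy of the reward noise and of the random draws, indexed by $(t,n)$. An exploration at stage $s$ reads copy $s$ of the noise. This preserves the law of the process, since the stage and the arm are chosen before that round's noise is observed.

By induction on $s$, the entire query sequence of stage $s$ depends only on the randomness of earlier stages. Fix $s$ and condition on that randomness. When a pool $H$ opens, condition also on the past of stage $s$.

For the analysis, continue all forecasters of $H$ to round $T$, as if $H$ never closed. Given the values $u_G$, each is an instance of Algorithm 1 on a fixed query sequence. The run of the main forecaster is independent of all the $u_G$, because $b_H=\beta_H$ and no auditor uses its depth.

For any set $G$ of agents, define

$$c_G=14\Gamma^2\sqrt d\,\mathcal E(G)/\tau_s+\Gamma^2d|G|.$$

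This quantity is nonnegative and superadditive. Call a $3\tau_s$-mistake of the main forecaster a *gross mistake*.

**Lemma 4 (Pool guarantees).** *Let $m_H$ be the number of nodes contained in $H$. With conditional probability at least $1-(m_H+4)e^{-2\Gamma}$, all of the following hold.*

1. *Each $f^G$ makes at most $b_G+c_G$ $\tau_s$-mistakes.*
2. *The pool explores at most $10\Gamma\beta_H$ times.*
3. *If the pool closes, then $c_H\ge\beta_H$.*
4. *For every family $\mathcal B$ of disjoint nodes strictly inside $H$, the number of gross mistakes on their queries while $H$ is open is at most*
$$80\Gamma\beta_H+\sum_{G\in\mathcal B}(3\beta_G+2c_G).$$

*Proof.* **Part 1.** If $Q_s\le b_G$, apply Lemma 3 with $p=Q_s/(\Gamma b_G)$. Otherwise $Q_s>b_G\ge\sqrt{Q_s|G|T}$. Then $|G|T<Q_s$, so the total number of queries is at most $|G|T\le\beta_G\le b_G$. This part has at most $m_H$ failure events. The remaining parts use Lemma 1 four times, each with failure probability $e^{-2\Gamma}$.

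**Part 2.** Given the $u_G$, the expected number of samples of $f^G$ is at most $X_G=\beta_G^2/(\Gamma b_G)\le\beta_H$. Direct integration gives

$$\mathbb E[1/b_G]=\frac{1+\log(\beta_H/\beta_G)}{\beta_H}\le\frac\Gamma{\beta_H}.$$

Nodes at one depth are disjoint, so $\sum_{G\subseteq H}\beta_G^2\le\Gamma\beta_H^2$. Thus $\mathbb E\sum_GX_G\le\Gamma\beta_H$. Lemma 1 applied to the variables $X_G/\beta_H$ gives $\sum_GX_G\le4\Gamma\beta_H$. Given the $u_G$, different queries explore independently. A second application bounds the number of explorations by $8\Gamma\beta_H+2\Gamma\le10\Gamma\beta_H$.

**Part 3.** Suppose $c_H<\beta_H$. Let $E_G$ count the $\tau_s$-mistakes of the main forecaster on queries from $G$, through round $T$. Two forecasts can differ by more than $2\tau_s$ only if one is a $\tau_s$-mistake. By Part 1,

$$D_G\le E_G+b_G+c_G\le2\beta_H+2c_H<4\beta_H.$$

So the second closing rule never applies. Moreover, $D_G\ge2b_G$ implies $b_G\le E_G+c_G$, and hence

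$$u_G\le(E_G+c_G)/\beta_H.\tag{13}$$

Condition only on a run of the main forecaster with $E_H\le\beta_H+c_H$. The events (13) are then independent, and their probabilities sum to at most $\Gamma(E_H+c_H)/\beta_H\le3\Gamma$. By Lemma 1, fewer than $8\Gamma$ occur. So the first closing rule never applies either.

**Part 4.** For $G\subsetneq H$, let $F_G(t)$ count the gross mistakes on queries from $G$ through round $t$, and put

$$z_G(t)=\max\{0,\ F_G(t)-3\beta_G-c_G\}.$$

Each gross mistake is either counted in $D_G$ or is a $\tau_s$-mistake of $f^G$. By Part 1,

$$F_G(t)\le D_G(t)+b_G+c_G.\tag{14}$$

If $u_G\le z_G(t)/(3\beta_H)$, then $F_G(t)\ge3b_G+c_G$, and (14) gives $D_G(t)\ge2b_G$.

Let $t^*$ be the first round with

$$\sum_{G\subsetneq H}\min\{1,\ z_G(t)/(3\beta_H)\}\ge16\Gamma,$$

or $t^*=\infty$ if there is none. Both $t^*$ and the $z_G$ depend only on the main forecaster, so they are independent of the $u_G$. If $t^*$ is finite, Lemma 1 shows that at least $8\Gamma$ nodes satisfy $u_G\le z_G(t^*)/(3\beta_H)$. The pool therefore closes by the end of round $t^*$.

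Now take a round $t$ after which the pool is still open. Then $t<t^*$ and every $D_G(t)<4\beta_H$. By (14), $z_G(t)\le5\beta_H$, so

$$\sum_Gz_G(t)\le5\beta_H\sum_G\min\{1,\ z_G(t)/(3\beta_H)\}\le80\Gamma\beta_H.$$

Finally, $F_G(t)\le z_G(t)+3\beta_G+c_G$, and the closing round adds at most $|G|\le c_G$ gross mistakes on $G$. Summing over $G\in\mathcal B$ proves the claim for all families $\mathcal B$ at once. ∎

### B.3 Proof of Theorem 1

The tree has fewer than $2N$ nodes, and $\sum_Hm_H\le2N\Gamma$. Each node opens at most once per stage. So Lemma 4 holds for all pools at all stages, except with probability at most

$$\Gamma(2N\Gamma+8N)e^{-2\Gamma}\le5Ne^{-\Gamma}\le\delta.$$

This event does not refer to any coalition. Work on it, and fix $I_1,\dots,I_\kappa$ with union $S$.

**From regret to counts.** Call a query *costly* if the agent explores on it or the main forecaster makes a gross mistake on it. Suppose an optimal arm is present at stage $s$ and the query is not costly. Then that arm survives, and every surviving arm has gap at most $12\tau_s$.

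Hence a pull whose first costly stage is $s$ has regret at most $24\tau_s$. For $s=1$ this holds because all gaps are at most $2$. A pull with no costly stage has regret at most $12\tau_\Gamma\le2/(NT)$. If $Z_s$ counts the costly stage-$s$ queries from $S$, then

$$R_S\le2+24\sum_{s=1}^\Gamma\tau_sZ_s.\tag{15}$$

**Decomposing the coalition.** Fix $s$. A *block* is a maximal node contained in one of the $I_l$. The blocks partition $S$. A node that meets $S$ either lies inside a block or strictly contains one. In the second case, call it *straddling*.

A straddling node meets some $I_l$ without being contained in it, so each depth has at most $2\kappa$ of them. Every block other than the root is a child of a straddling node, so each depth has at most $4\kappa$ blocks. Cauchy–Schwarz at each depth gives

$$\sum_{H\text{ block or straddling}}\beta_H\le Y:=\Gamma\sqrt{6\kappa Q_sNT}.$$

Let $\bar c=\sum_lc_{I_l}$. By superadditivity, the sum of $c_G$ over blocks is at most $\bar c$. Its sum over all nodes inside blocks is at most $\Gamma\bar c$.

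**Straddling pools.** For such a pool $H$, the set $S\cap H$ is a union of blocks strictly inside $H$. Each block has at most $\Gamma$ ancestors. By Parts 2 and 4 of Lemma 4, these pools contribute at most

$$90\Gamma Y+\Gamma(3Y+2\bar c)$$

to $Z_s$.

**Pools inside blocks.** By Parts 1 and 2, such a pool $H$ contributes at most $11\Gamma\beta_H+c_H$. If $H$ is not itself a block, its parent $H'$ lies inside a block and has closed. Part 3 then gives $\beta_H\le\beta_{H'}\le c_{H'}$. Each parent has two children, so these pools contribute at most

$$11\Gamma(Y+2\Gamma\bar c)+\Gamma\bar c.$$

**Summing.** We have shown $Z_s=O(\Gamma Y+\Gamma^2\bar c)$. Substituting the definitions,

$$\tau_sZ_s=O\Big(\Gamma^{9/2}\sqrt{\kappa\iota dNT}+\Gamma^4\sqrt d\sum_l\mathcal E(I_l)+\Gamma^4d|S|\Big).$$

Insert this into (15) and use $\iota=O(\Gamma\log K)$. ∎

### B.4 Proof of Theorem 2

**Part (a).** We rescale the packing construction of Lattimore et al. (2020) for each agent. Let $m=2NT$ and $\rho=\sqrt{4\log m/d}$. For two independent uniform vectors in $\{\pm d^{-1/2}\}^d$, Hoeffding's inequality bounds the probability of an inner product above $\rho$ in absolute value by $2/m^2$. A union bound gives unit vectors $v_1,\dots,v_m$ with $|v_i^\top v_j|\le\rho$ for $i\ne j$.

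Put $\gamma_n=\min\{1,\varepsilon_n/\rho\}$. Give agent $n$ its own $m$ arms, with features $\gamma_nv_1,\dots,\gamma_nv_m$. In instance $i^*$, its $i$-th arm has the noiseless reward $\gamma_n\mathbf 1\{i=i^*\}$. The parameter $v_{i^*}$ fits agent $n$ to within $\gamma_n\rho\le\varepsilon_n$.

Run the algorithm with all rewards equal to zero. It tries at most $NT=m/2$ indices. Hence some index $i^*$ is, with probability at least $1/2$, tried by no agent. On that event the run in instance $i^*$ is identical, and each agent $n$ has regret $\gamma_nT$.

**Part (b).** All agents have the standard basis vectors $e_1,\dots,e_d$ as arms, with standard Gaussian noise. Set

$$\Delta=\min\{1/4,\ dN/(128U)\},$$

and let the default parameter be $\theta_0=\Delta e_d$. Partition $[N]$ into $\kappa$ intervals $I_l$, each of size at least $N/(2\kappa)$.

Independently for each interval, leave it *untouched* with probability $1/2$. Otherwise choose an agent $n\in I_l$ and an arm $i<d$ uniformly, and give that agent the parameter $\theta_0+2\Delta e_i$. Let $S'$ be the set of chosen agents. Every agent has exactly linear rewards with a parameter in the unit ball.

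Let $T_{n,i}$ count agent $n$'s pulls of arm $i$. Write $\mathbb E_l$ for expectation given that $I_l$ is untouched, and $\mathbb E_{l,n,i}$ for expectation given the choice $(n,i)$ in $I_l$. Let $\nu_l$ be the average of $\mathbb E_lT_{n,i}$ over $n\in I_l$ and $i<d$, and let $\bar\nu$ be the average of the $\nu_l$. Then $\bar\nu\le T/(d-1)\le T/2$.

In every realization, the union of the untouched intervals satisfies the hypothesis. Each pull of an arm $i<d$ there costs $\Delta$, so

$$\frac\Delta2\sum_l|I_l|(d-1)\nu_l\le U.$$

Since $|I_l|(d-1)\ge dN/(4\kappa)$, this gives $\Delta^2\bar\nu\le8U\Delta/(dN)\le1/16$.

Consider the joint law of the history and of the choices in the other intervals. The KL divergence from its version under $\mathbb E_l$ to its version under $\mathbb E_{l,n,i}$ is $2\Delta^2\,\mathbb E_lT_{n,i}$. By Pinsker's inequality,

$$\mathbb E_{l,n,i}T_{n,i}\le\mathbb E_lT_{n,i}+T\Delta\sqrt{\mathbb E_lT_{n,i}}.$$

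Average first over $(n,i)$ and then over $l$. By Jensen's inequality, the right side averages to at most $\bar\nu+T\Delta\sqrt{\bar\nu}\le3T/4$.

A chosen agent loses at least $\Delta$ whenever it does not pull its arm $i$. Each interval contains a chosen agent with probability $1/2$. Therefore

$$\mathbb ER_{S'}\ge\frac\kappa2\cdot\frac{\Delta T}4\ge2^{-10}\kappa T\min\{1,\ dN/U\},$$

and some realization of the instance attains this average. When $\kappa=1$, the untouched set is either empty or $[N]$, so only the joint guarantee was used. ∎
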